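# Hidden Drift in Entropic Optimal Transport Eigenmaps and Its Cancellation by Echo Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport (EOT) eigenmaps embed one dataset by the left singular vectors of a transport plan and another by its right singular vectors. When the datasets differ by a positive-definite affine distortion, the two families have the same population limit. We ask how they differ under a nonlinear distortion, and whether the difference is visible in the embedding. For smooth optimal distortions of a closed manifold and small regularization $\varepsilon$, we show that they differ by an explicit measure-preserving flow. Corresponding points are then displaced by order $\varepsilon$, although the embedded distributions agree to order $\varepsilon^2$. In dimension at least two, this drift vanishes for all nearby distortions exactly when the cost satisfies an Einstein equation. The Euclidean cost fails this test at every smooth closed instance of the affine model, and no cost is uniformly better than second order. We remove this barrier with *echo plans*, which are alternating products of EOT plans and their transposes at different regularizations. They are themselves transport plans, and their eigenmaps align the datasets to any prescribed order. With finite samples, nuisance structures, and high-dimensional noise, they attain the rate known for affine distortions up to an arbitrarily small loss in the exponent.

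## 1 Introduction

Datasets collected under different conditions often describe the same latent states. A joint embedding should place two observations together when their latent states agree. Since those states are unobserved, embeddings are commonly judged by how well the two point clouds mix [15]. Good mixing is the weaker property: rotating one copy of a uniformly sampled loop leaves the mixing perfect and changes every correspondence.

Landa, Kluger, and Ma [1] proposed to embed datasets $\mathcal X=\{x_i\}_{i=1}^m$ and $\mathcal Y=\{y_j\}_{j=1}^n$ in $\mathbb R^p$ by the left and right singular vectors of their EOT plan. In their model, the latent signals are related by a symmetric positive definite (SPD) linear map. The population plan is then a symmetric positive-definite kernel in latent coordinates, so its left and right singular functions coincide.

A nonlinear distortion breaks this symmetry. We ask what then separates the left singular functions from the right ones, whether mixing reveals the discrepancy, and whether it can be removed without paired observations.

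### 1.1 Our approach and contributions

We consider smooth distortions that are nondegenerate optimal transport maps. These include the gradients of all smooth strongly convex functions.

First, in Section 3.2, we identify the discrepancy. Up to $O(\varepsilon^2)$, all leading left singular functions are obtained from the right ones by running a single divergence-free vector field $Z$ for time $\varepsilon$ (Theorem 1). The error in correspondence is of order $\varepsilon$, and the error in mixing is of order $\varepsilon^2$. We prove matching lower bounds for both.

Then, in Section 3.3, we determine what a different cost can achieve. The drift vanishes for all nearby distortions exactly when the cost solves an Einstein equation, and second order is a barrier for every cost (Theorem 2).

Lastly, in Sections 3.4 and 3.5, we pass this barrier. Transposing a plan reverses its drift and preserves its diffusion, so the product $W_\varepsilon W_{2\varepsilon}^TW_\varepsilon$ has no first-order drift. Iterating this idea gives transport plans that align to any order $\varepsilon^\ell$ (Theorem 3). On noisy samples from an unknown $d$-dimensional manifold, their uniform alignment error is $O(\varrho^{\ell/(\ell+4d+1)})$, where $\varrho$ is the concentration rate obtained in [1] for affine distortions (Theorem 4). Without noise, the exponent of $m$ can be made arbitrarily close to $-1/2$.

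### 1.2 Related work

**Spectral methods based on matrix scaling.** Doubly stochastic kernels on one dataset are studied in [3, 4, 5], and higher-order corrections for self-transport in [6]. These kernels are symmetric, so our question does not arise for them. Li, Kluger, and Landa [2] prove concentration of reweighted plans between two manifolds at fixed $\varepsilon$. As in [1, 5], we construct approximate scaling factors and then prove stability. We need a stability estimate that is polynomial in $1/\varepsilon$, whereas the one used in [1] is exponential.

**Small regularization.** For the quadratic cost on flat space, Mulcahy and Pal [7] approximate the plan using a reversible diffusion and find the first-order bias of the entropic map. Léger and Vialard [8] give a geometric Laplace formula for general costs. With Roussillon and Peyré, they announced expansions of the potentials and the transport value [9]. As we recall them, those expansions involve a Poisson equation driven by mean curvature, corresponding to the equation for $h_0$ in (5). We claim no novelty for that equation or for the use of Laplace's method. Our results concern the singular functions and their alignment.

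**Geometry of costs.** Up to sign, the cubic tensor below is the usual one of information geometry [10]. Our Einstein equation refers to the Kim–McCann metric [11]. In a Kähler–Einstein manifold, Lagrangian submanifolds have closed mean curvature form [12]; see [13] for the para-Kähler case. The sufficiency part of Theorem 2 is a version of this fact.

**Bias cancellation.** Richardson extrapolation reduces the bias of entropic transport values [14], but its negative weights need not preserve nonnegativity of plans. Nearly parametric rates for very smooth transport maps are known for estimators built on full-dimensional domains [16, 17]. Our recursion borrows from Hahn's spin echo [18] and Yoshida's triple-jump composition [19]. Yoshida's middle step runs backward in time, which a diffusion cannot do. We use a transpose instead, which suffices because only the antisymmetric error affects alignment.

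## 2 The method and its interpretation

### 2.1 EOT eigenmaps

Assume $m\le n$. Following [1], let $\mathcal B_{m,n}$ be the set of nonnegative $m\times n$ matrices with row sums $\sqrt{n/m}$ and column sums $\sqrt{m/n}$. The EOT plan $W_\varepsilon$ is the unique matrix in $\mathcal B_{m,n}$ of the form
$$(W_\varepsilon)_{ij}=\alpha_i\exp\{-\|x_i-y_j\|^2/\varepsilon\}\,\beta_j .$$
A plan with singular vectors $\mathbf u_k,\mathbf v_k$, ordered by decreasing singular value, defines the embedding
$$\widetilde x_i=\sqrt m\,(\mathbf u_k[i])_{k=2}^{q+1},\qquad \widetilde y_j=\sqrt n\,(\mathbf v_k[j])_{k=2}^{q+1}.\tag{1}$$
In [1], the $k$th coordinates may also be weighted by a fixed power of the $k$th singular value. These weights are common to both datasets and tend to one in our regime, so we omit them.

### 2.2 Echo plans

Define the *echo plan of order $\ell$* recursively by
$$W^{[1]}_\varepsilon=W_\varepsilon,\qquad W^{[\ell+1]}_\varepsilon=W^{[\ell]}_\varepsilon\,\big(W^{[\ell]}_{2^{1/\ell}\varepsilon}\big)^T\,W^{[\ell]}_\varepsilon.\tag{2}$$

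> **Algorithm 1: Echo eigenmaps**
>
> **Input:** datasets $\mathcal X,\mathcal Y$, dimension $q$, regularization $\varepsilon$, and order $\ell$.
>
> 1. Compute the EOT plans appearing in (2). There are at most $2^{\ell-1}$ distinct ones.
> 2. Compute the leading $q+1$ singular pairs of $W^{[\ell]}_\varepsilon$, a product of $3^{\ell-1}$ factors.
> 3. Return the embedding (1).

Multiplying by constant vectors shows that $W_\varepsilon^{[\ell]}$ is a positive matrix in $\mathcal B_{m,n}$. The variational and diffusion-distance interpretations in [1, Section 2] therefore apply to it. It describes a walk that crosses between the datasets several times, with step sizes chosen so that the systematic errors of the crossings cancel.

## 3 Analysis under a latent manifold model with nonlinear distortions

### 3.1 Model and assumptions

Let $\mathcal M$ and $\mathcal N$ be smooth, connected, closed manifolds of dimension $d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ with a smooth positive density, and let $c:\mathcal M\times\mathcal N\to\mathbb R$ be a Lipschitz cost.

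**Definition.** A diffeomorphism $T:\mathcal M\to\mathcal N$ is a *regular distortion* if $c$ is smooth near its graph and there are smooth functions $a,b$ such that
$$D(x,y)=c(x,Ty)-a(x)-b(y),\qquad x,y\in\mathcal M,$$
vanishes on the diagonal, is positive elsewhere, and has positive-definite Hessian $g_x=\partial_y^2D(x,y)|_{y=x}$.

Such a $T$ is the unique optimal map from $\mu$ to $T_\#\mu$, so the two distributions determine the correspondence. The main example is $\mathcal M\subset\mathbb R^r$, $c(x,y)=\|x-y\|^2$, and $T=\nabla\varphi$, where $\varphi$ is smooth and strongly convex on a convex neighborhood of $\mathcal M$. Then $D$ is twice the Bregman divergence of $\varphi$. The distortions in [1] correspond to quadratic $\varphi$.

We fix a regular $T$ throughout. Distances, gradients, and traces on $\mathcal M$ refer to $g$, and $L^2$ norms and adjoints refer to $\mu$. Constants may depend on $\mathcal M,\mu,c,T,q,\ell$, but not on $\varepsilon,m,n,p$.

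In latent coordinates, the population plan has density
$$w_\varepsilon(x,y)=\alpha(x)e^{-D(x,y)/\varepsilon}\beta(y),$$
where the positive continuous functions $\alpha,\beta$ make both of its $\mu$-marginals equal to one [20]. Let $\mathcal W_\varepsilon$ be the associated operator on $L^2(\mu)$. Choose any singular system
$$\mathcal W_\varepsilon v_k=s_ku_k,\qquad \mathcal W_\varepsilon^*u_k=s_kv_k,$$
and set $U=(u_2,\dots,u_{q+1})$ and $V=(v_2,\dots,v_{q+1})$. We compare two errors,
$$\operatorname{Match}(\varepsilon)=\sup_{x}\|U(x)-V(x)\|,\qquad \operatorname{Mix}(\varepsilon)=\mathbb W_2(U_\#\mu,V_\#\mu),\tag{3}$$
where $\mathbb W_2$ is the Wasserstein distance. Clearly $\operatorname{Mix}\le\operatorname{Match}$.

Let $L=\frac12\operatorname{div}_\mu\nabla$, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-L$. A *Laplacian eigenmap* is a map $\Xi=(\xi_2,\dots,\xi_{q+1})$ with orthonormal components satisfying $-L\xi_k=\lambda_k\xi_k$.

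Fix $q_0$ such that $\lambda_{q_0+1}<\lambda_{q_0+2}$, the first $q_0+1$ eigenfunctions embed $\mathcal M$, and their span realizes every 3-jet at every point. To see that $q_0$ exists, take the monomials of degree at most three in any smooth embedding and approximate them in $C^3$ by finite sums of eigenfunctions.

### 3.2 The drift between left and right singular functions

The antisymmetric part of $D$ defines a symmetric cubic tensor $\Theta$. In any coordinates, with $\zeta=y-x$,
$$D(x,y)-D(y,x)=\tfrac16\Theta_x(\zeta,\zeta,\zeta)+O(|\zeta|^4).\tag{4}$$
In the main example, $g$ and $\Theta$ are the restrictions of $2\nabla^2\varphi$ and $2\nabla^3\varphi$ to the tangent spaces of $\mathcal M$.

Let $\theta=\operatorname{tr}_g\Theta$, a one-form, and let $\theta^\sharp$ be its dual vector field. The *drift* is
$$Z=\nabla h_0-\tfrac14\theta^\sharp,\qquad\text{where $h_0$ solves }\operatorname{div}_\mu Z=0.\tag{5}$$
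Thus $Z\equiv0$ if and only if $\theta$ is exact. The flow $\Gamma_t$ of $Z$ preserves $\mu$.

**Theorem 1.** *For every fixed $q$, as $\varepsilon\to0$,*
$$\|U-V\circ\Gamma_\varepsilon\|_\infty=O(\varepsilon^2).$$
*Hence $\operatorname{Mix}(\varepsilon)=O(\varepsilon^2)$ and $\operatorname{Match}(\varepsilon)=O(\varepsilon)$, and the latter improves to $O(\varepsilon^2)$ if $Z\equiv0$. For $q\ge q_0$,*
$$Z\not\equiv0\ \Longrightarrow\ \operatorname{Match}(\varepsilon)\asymp\varepsilon,\qquad\quad \Theta\not\equiv0\ \Longrightarrow\ \operatorname{Mix}(\varepsilon)\asymp\varepsilon^2 .$$

The proof is in Appendix B and allows repeated eigenvalues. To leading order, one dataset slides along the embedded manifold without changing its distribution. Whenever drift is present, comparing the embedded distributions therefore understates the error by a factor of order $\varepsilon$.

### 3.3 Costs without drift

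For a small smooth function $f$ on $\mathcal M$, the equation
$$d_xc(x,T_fx)=d_xc(x,Tx)+df(x)\tag{6}$$
defines a regular distortion $T_f$ near $T$; see Appendix C. Here $d_x$ differentiates the first argument, and "small" refers to a $C^\infty$ neighborhood of zero.

Let $\mathcal J=\log|\det\partial_x\partial_yc|$, computed in orthonormal frames for any fixed metrics on $\mathcal M$ and $\mathcal N$. We call $c$ *Einstein near $T$* if, on a neighborhood of the graph of $T$,
$$\mathcal J(x,y)=\kappa\,c(x,y)+a_1(x)+b_1(y)\tag{7}$$
for a constant $\kappa$ and smooth functions $a_1$ on $\mathcal M$ and $b_1$ on $\mathcal N$. This condition does not depend on the chosen metrics.

**Theorem 2.** *The following hold.*

1. *If $c$ is Einstein near $T$, then $T_f$ has zero drift for all small $f$. If $d\ge2$, the converse also holds.*
2. *For every cost, there are arbitrarily small $f$ for which the cubic tensor of $T_f$ is not identically zero.*
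3. *If $\mathcal M\subset\mathbb R^r$ and $T$ is affine with SPD linear part, then the squared Euclidean cost on $\mathcal M\times T(\mathcal M)$ is not Einstein near $T$.*

The proof is in Appendix C. By parts 1 and 3, every smooth closed instance of the model in [1] with $d\ge2$ has arbitrarily small perturbations with nonzero drift. By part 2 and Theorem 1, no cost gives $\operatorname{Match}=o(\varepsilon^2)$ for all $q$ throughout a neighborhood of a regular distortion.

### 3.4 Alignment to arbitrary order

Define the population echo operators $\mathcal W^{[\ell]}_\varepsilon$ by (2), with adjoints in place of transposes.

**Theorem 3.** *Fix $\ell$ and $q$, and form $U,V$ from the singular functions of $\mathcal W_\varepsilon^{[\ell]}$. Then*
$$\operatorname{Match}(\varepsilon)=O(\varepsilon^\ell).$$
*Moreover, $U$ and $V$ are uniformly within $O(\varepsilon)$ of a Laplacian eigenmap.*

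The proof is in Appendix D. The limiting geometry is the same for every $\ell$. Both embeddings may retain a bias of order $\varepsilon$, but they share that bias up to $O(\varepsilon^\ell)$.

### 3.5 Finite samples with nuisance structures and noise

Let $\mathcal M,\mathcal N\subset\mathbb R^r$, and let $T$ be regular for the squared Euclidean cost. We extend the observation model of [1] to
$$x_i=\nu_1+\mathcal U\bar x_i+\mathcal V_1z_i^{(1)}+\eta_i^{(1)},\qquad y_j=\nu_2+\mathcal U\,T(\bar y_j)+\mathcal V_2z_j^{(2)}+\eta_j^{(2)}.\tag{8}$$
The latent points $\bar x_i,\bar y_j$ are i.i.d. from $\mu$. The translations $\nu_1,\nu_2$ are arbitrary, and the matrix $[\mathcal U,\mathcal V_1,\mathcal V_2]$ has orthonormal columns.

**Assumption 1.** The nuisance variables $z_i^{(1)},z_j^{(2)}$ are bounded in norm by a fixed constant. The noise vectors are centered, independent of the latent and nuisance variables, and have sub-Gaussian norm at most $E$. Each $\eta_i^{(1)}$ is independent of each $\eta_j^{(2)}$.

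**Assumption 2.** For a fixed $\gamma>0$, we have $\min\{m,p\}\ge n^\gamma$.

For SPD affine distortions and fixed $\varepsilon$, the main theorem of [1] gives entrywise concentration of the rescaled plan at the rate
$$\varrho=\max\Big\{E\sqrt{\log p},\ E^2\sqrt{p\log p},\ \sqrt{\log m/m}\Big\}.$$

**Theorem 4.** *Fix $\ell$, $q$, and $\tau>0$. Under Assumptions 1 and 2, there are $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\varrho\le\varepsilon^{4d+2}$, then with probability at least $1-n^{-\tau}$ the output of Algorithm 1 satisfies*
$$\max_i\|\widetilde x_i-\Phi(\bar x_i)\|+\max_j\|\widetilde y_j-\Phi(\bar y_j)\|\le C\big(\varepsilon^\ell+\varepsilon^{-4d-1}\varrho\big)\tag{9}$$
*for a single smooth map $\Phi:\mathcal M\to\mathbb R^q$ that is within $C\varepsilon$ of a Laplacian eigenmap in $C^1$.*

*In particular, suppose that $q\ge q_0$ and $\varepsilon=\varrho^{1/(\ell+4d+1)}\le\varepsilon_0$. Then, on the same event and for all $i,j$,*
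$$C^{-1}\operatorname{dist}(\bar x_i,\bar y_j)-C\varrho^{\frac{\ell}{\ell+4d+1}}\ \le\ \|\widetilde x_i-\widetilde y_j\|\ \le\ C\operatorname{dist}(\bar x_i,\bar y_j)+C\varrho^{\frac{\ell}{\ell+4d+1}}.\tag{10}$$

The proof is in Appendix E. The upper bound in (10) says that similar latent states are embedded together, and the lower bound says that different states remain apart. Algorithm 1 does not need to know the manifold, the shared subspace, or the distortion.

## 4 Examples

**A loop with drift.** Let $\mu$ be uniform on the unit circle, and let $T=\nabla\varphi$ with
$$\varphi(x)=\tfrac12x_1^2+x_2^2+\delta x_1^3x_2$$
for a small $\delta\ne0$. Evaluating the derivatives of $\varphi$ on the tangent vector $(-\sin s,\cos s)$ gives
$$\oint\theta=\delta\int_0^{2\pi}\frac{18\cos^2s\,\sin^2s-6\sin^4s}{1+\cos^2s}\,ds+O(\delta^2)=2\pi(42-30\sqrt2)\,\delta+O(\delta^2)\neq0.$$
Hence $Z$ is a nonzero constant rotation. EOT eigenmaps introduce a phase lag of order $\varepsilon$ between the two copies of the loop, and $W_\varepsilon W_{2\varepsilon}^TW_\varepsilon$ cancels it to leading order.

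**Einstein costs.** The squared distance on a flat torus satisfies (7) with $\kappa=0$, consistent with the reversible limit in [7]. Near the diagonal of the sphere $S^d$, the cost $c=-\log\langle x,y\rangle$ has $|\det\partial_x\partial_yc|=\langle x,y\rangle^{-d-1}$, so it satisfies (7) with $\kappa=d+1$. Thus the kernel $\langle x,y\rangle^{1/\varepsilon}$, truncated away from the diagonal, has no drift for its regular distortions near the identity. For $d\ge2$, Theorem 2 shows that the Gaussian kernel on the same sphere lacks this property.

## 5 Discussion

Alignment error comes from the antisymmetric part of the plan, while the limiting geometry comes from its symmetric part. Echo plans cancel the former while remaining nonnegative.

Our results are asymptotic. We have not optimized the exponent $4d+1$, tracked the growth of the constants with $\ell$, or tested the method numerically. Manifolds with boundary and distortions of finite smoothness remain open. It would also be useful to know how few factors suffice for order $\ell$.

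## Appendix A. Supporting lemmas and definitions

### A.1 Stability of scaling

**Lemma 5.** *Let $\mu_1,\mu_2$ be probability measures on $\mathcal M$. Let $Q_1,\dots,Q_N$ be a cover with connected intersection graph and $\mu_i(Q_a)\ge c_0/N$ for all $i,a$. Suppose that, on the supports of the measures:*

- *$0\le B\le N/c_0$;*
- *$B\ge c_0N$ on $Q_a\times Q_b$ whenever $Q_a\cap Q_b\neq\emptyset$;*
- *both marginals of $B$ are uniformly within $\delta$ of one.*

*If $f,h$ are bounded, $B(x,y)e^{f(x)-h(y)}$ has unit marginals, and $N\delta$ is sufficiently small, then $|f(x)-h(y)|\le CN^2\delta$ on the supports. The constants depend only on $c_0$.*

*Proof.* Consider the signed measure $\pi=B(e^{f-h}-1)\,\mu_1\otimes\mu_2$. For $t\in\mathbb R$, let $I=\{f>t\}$ and $J=\{h>t\}$. Since $\pi\ge0$ on $I\times J^c$ and $\pi\le0$ on $I^c\times J$,
$$|\pi|(I\times J^c)+|\pi|(I^c\times J)=\pi(I\times\mathcal M)-\pi(\mathcal M\times J)\le2\delta.\tag{11}$$

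Let $f_a$ be a $\mu_1$-median of $f$ on $Q_a$, and let $h_b$ be a $\mu_2$-median of $h$ on $Q_b$. Suppose the two sets intersect and $f_a>h_b$. The rectangle
$$(Q_a\cap\{f\ge f_a\})\times(Q_b\cap\{h\le h_b\})$$
has $B$-mass at least $c_0^3/(4N)$. Taking $h_b<t<f_a$ in (11) gives $|e^{f_a-h_b}-1|\le8N\delta/c_0^3$. The case $f_a<h_b$ is the same with the inequalities reversed. Thus $|f_a-h_b|\le CN\delta$. By connectedness, all medians lie in an interval $[t_0,t_1]$ of length at most $CN^2\delta$.

Now take $t=t_1$. Every $x$ satisfies $\int_{J^c}B(x,y)\,d\mu_2(y)\ge c_0^2/2$, so (11) gives $\int(e^{f-t_1}-1)_+\,d\mu_1\le4\delta/c_0^2$. The marginal equations yield
$$e^{h(y)-t_1}=\int B(x,y)e^{f(x)-t_1}d\mu_1(x)\le1+CN\delta,\qquad e^{-f(x)}\ge(1-\delta)e^{-\sup h}.$$
Hence $f,h\le t_1+CN\delta$. Transposing $B$ and replacing $(f,h)$ by $(-h,-f)$ gives $f,h\ge t_0-CN\delta$. ∎

We always apply this lemma to balls of radius $\sqrt\varepsilon$ around a maximal $\sqrt\varepsilon$-separated set. Then $N\asymp\varepsilon^{-d/2}$, and the conclusion is $|f-h|\le C\varepsilon^{-d}\delta$.

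### A.2 Expansion of the population plan

Consider a family of nonnegative kernels $w_\varepsilon$ with unit $\mu$-marginals and operators $\mathcal W_\varepsilon$. We call it *admissible with speed $\sigma>0$* if the following hold for small $\varepsilon$.

**(A1)** We have $w_\varepsilon\le C\varepsilon^{-d/2}$ and $\operatorname{Lip}(w_\varepsilon)\le C\varepsilon^{-d/2-1}$. For each fixed $r_0$, we have $w_\varepsilon(x,y)\ge C_{r_0}^{-1}\varepsilon^{-d/2}$ when $\operatorname{dist}(x,y)\le r_0\sqrt\varepsilon$.

**(A2)** There are differential operators $G_j$ with smooth coefficients, with $G_0=I$ and $G_1+G_1^*=2\sigma L$, such that for each $K$ and some $K'$,
$$\Big\|\mathcal W_\varepsilon f-\sum_{j<K}\varepsilon^jG_jf\Big\|_\infty\le C_K\varepsilon^K\|f\|_{C^{K'}}.$$
The same estimate holds for $\mathcal W_\varepsilon^*$ with the formal adjoints $G_j^*$.

Adjoints preserve admissibility and speed, and replacing $\varepsilon$ by $a\varepsilon$ multiplies the speed by $a$. Products are admissible, and their speeds add. Indeed, the expansions compose because the operators are contractions in the uniform norm. The upper bounds in (A1) follow from the unit marginals, and the lower bound follows by integrating over a ball of radius $\sqrt\varepsilon$.

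**Lemma 6.** *The population EOT plans are admissible with speed one, and $G_1=L+Z$. Set*
$$S=\tfrac12(G_2-G_2^*),\qquad R=S-\tfrac12(LZ+ZL).$$
*Then $R1=0$, and whenever the 2-jet of $f$ vanishes at $x$,*
$$Rf(x)=-\tfrac1{12}\langle\Theta,\nabla^3f\rangle(x).\tag{12}$$

*Proof.* **Step 1: a first approximation.** Write $d\mu=\rho\,d\mathrm{vol}_g$ and define
$$\widetilde w(x,y)=\frac{\exp\{-D(x,y)/\varepsilon+h_0(y)-h_0(x)\}}{(2\pi\varepsilon)^{d/2}\sqrt{\rho(x)\rho(y)}}.$$
We have $D\asymp\operatorname{dist}^2$. By Laplace's method [21, Theorem 7.7.5], the operator $\widetilde{\mathcal W}$ and its adjoint have expansions in integer powers of $\varepsilon$, with differential operators as coefficients, leading term $I$, and remainders as in (A2). The same is true after multiplying $\widetilde w$ by a smooth function of $(x,y,\varepsilon)$ that equals one at $\varepsilon=0$. Pairing with test functions shows that the two expansions are formally adjoint. We write $G_j$ for the current coefficients.

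Write $\widetilde w=\bar w e^\omega$, with $\bar w$ symmetric and $\omega$ antisymmetric. For $y=\exp_x(\sqrt\varepsilon z)$, equation (4) gives
$$\omega=\sqrt\varepsilon\,P(z)+O\big(\varepsilon(1+|z|^4)\big),\qquad P(z)=dh_0(z)-\tfrac1{12}\Theta(z,z,z).$$
The antisymmetric part of $\widetilde w$ is $\bar w\sinh\omega$. Its absolute value is at most $|\omega|\max\{\widetilde w(x,y),\widetilde w(y,x)\}$.

Suppose $f(\exp_x\zeta)=f_k(\zeta)+O(|\zeta|^{k+1})$, where $f_k$ is homogeneous of degree $k$. Dominated convergence gives
$$\tfrac12(\widetilde{\mathcal W}-\widetilde{\mathcal W}^*)f(x)=\varepsilon^{(k+1)/2}\big(\mathbb E[P(z)f_k(z)]+o(1)\big),\tag{13}$$
where $z$ is standard Gaussian.

For $k=1$, the expectation is $\langle dh_0-\theta/4,df\rangle=Zf(x)$. Hence $\frac12(G_1-G_1^*)-Z$ is a multiplication operator. It is also antisymmetric, so it is zero.

If the 1-jet of $f$ vanishes at $x$, the same substitution gives $G_1f(x)=G_1^*f(x)=Lf(x)$. Thus $\frac12(G_1+G_1^*)-L$ is a real symmetric operator of order at most one, and is therefore multiplication by a function $\chi_1$. After multiplying $\widetilde w$ by $e^{-\varepsilon\chi_1(x)}$, we have $G_1=L+Z$, and both marginals are $1+O(\varepsilon^2)$.

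**Step 2: improving the marginals.** Suppose that for some $j\ge2$,
$$\widetilde{\mathcal W}1=1+\varepsilon^jr_1+O(\varepsilon^{j+1}),\qquad \widetilde{\mathcal W}^*1=1+\varepsilon^jr_2+O(\varepsilon^{j+1}).$$
The smooth functions $r_1,r_2$ have the same integral. Multiply $\widetilde w$ by
$$\exp\{\varepsilon^{j-1}(h(y)-h(x))-\varepsilon^j\chi(x)\}.$$
This leaves $G_1$ unchanged, and replaces $r_1$ by $r_1+G_1h-\chi$ and $r_2$ by $r_2-G_1^*h-\chi$. Both vanish if we solve $2Lh=r_2-r_1$ and take $\chi=r_1+G_1h$.

After finitely many steps, the marginals are $1+O(\varepsilon^{K+d})$. Since $w_\varepsilon$ is a diagonal scaling of $\widetilde w$, Lemma 5 gives $w_\varepsilon=\widetilde w\,(1+O(\varepsilon^K))$. This proves (A2), with coefficients independent of $K$ by uniqueness of asymptotic expansions. It also proves the pointwise bounds in (A1). By the marginal equations, $\log\alpha$ and $\log\beta$ are $(C/\varepsilon)$-Lipschitz, which gives the Lipschitz bound.

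**Step 3: the cubic term.** The corrections change $\log\widetilde w$ by $O(\varepsilon)$, so (13) remains valid. Taking $k=3$ and applying Wick's formula,
$$\begin{aligned}Sf(x)&=\tfrac12\langle dh_0,\operatorname{tr}\nabla^3f\rangle-\tfrac1{72}\big(6\langle\Theta,\nabla^3f\rangle+9\langle\theta,\operatorname{tr}\nabla^3f\rangle\big)\\&=\tfrac12(\operatorname{tr}\nabla^3f)(Z)-\tfrac1{12}\langle\Theta,\nabla^3f\rangle.\end{aligned}$$
For such $f$, both $LZf(x)$ and $ZLf(x)$ equal $\frac12(\operatorname{tr}\nabla^3f)(Z)$. This proves (12). Finally, the unit marginals imply $G_21=G_2^*1=0$, so $R1=0$. ∎

### A.3 Approximate singular functions

**Lemma 7.** *Let $\mathcal W_\varepsilon$ be admissible with speed $\sigma$, and fix $k,K\ge1$. Then $(1-s_k)/\varepsilon\to\sigma\lambda_k$.*

*Moreover, there is a finite-dimensional space $\mathcal F\subset C^\infty(\mathcal M)$, independent of $\varepsilon$, with the following property. Suppose $\|v\|_2\le2$ and*
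$$|s-s_k|+\|\mathcal W_\varepsilon v-su\|_\infty+\|\mathcal W_\varepsilon^*u-sv\|_\infty\le\delta=O(\varepsilon^{d+2}).\tag{14}$$
*Put $\delta'=\varepsilon^K+\varepsilon^{-d-1}\delta$ and $G=\sum_{j<K}\varepsilon^jG_j$. Then there are $\widetilde u,\widetilde v\in\mathcal F$ such that:*

1. *$\|u-\widetilde u\|_\infty+\|v-\widetilde v\|_\infty=O(\delta')$.*
2. *Both equal $e+O(\varepsilon)$, where $-Le=\lambda_ke$ and $\|e\|_2=O(1)$.*
3. *$s\widetilde u=G\widetilde v+O(\delta')$ and $s\widetilde v=G^*\widetilde u+O(\delta')$.*
4. *If $G_j=G_j^*$ for all $j<K$, then $\widetilde u-\widetilde v=O(\delta')$.*

*The estimates in parts 2–4 hold in every $C^j$ norm.*

*Proof.* **Step 1: eigenvalues.** Let $H=(I-\mathcal W_\varepsilon^*\mathcal W_\varepsilon)/(2\sigma\varepsilon)$. Its eigenvalues are $\lambda_k^\varepsilon=(1-s_k^2)/(2\sigma\varepsilon)$. On smooth functions it has an expansion $\sum_j\varepsilon^jH_j$ with $H_0=-L$. The min–max principle gives $\limsup\lambda_k^\varepsilon\le\lambda_k$.

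The kernel of $\mathcal W_\varepsilon^*\mathcal W_\varepsilon$ is symmetric, has unit marginals, and satisfies (A1). Therefore
$$\langle f,Hf\rangle\ge C^{-1}\varepsilon^{-d/2-1}\iint_{\operatorname{dist}\le\sqrt\varepsilon}(f(x)-f(y))^2\,d\mu\,d\mu .$$
We now use a standard mollification argument. Take a smooth Markov kernel $\chi$ supported on $\{\operatorname{dist}\le\sqrt\varepsilon\}$, with $\chi+\sqrt\varepsilon|\nabla_x\chi|\le C\varepsilon^{-d/2}$, and set $\bar f=\int\chi(\cdot,y)f(y)\,d\mu(y)$. Since $\int\nabla_x\chi\,d\mu(y)=0$, Cauchy–Schwarz gives
$$\|\nabla\bar f\|_2^2+\varepsilon^{-1}\|f-\bar f\|_2^2\le C\langle f,Hf\rangle .$$
By Rellich's theorem, every sequence $\varepsilon\to0$ has a subsequence along which the first $k$ eigenfunctions of $H$ converge in $L^2$ and their eigenvalues converge. The limits are orthonormal. Testing against smooth functions shows that they are eigenfunctions of $-L$ with the limiting eigenvalues. Hence $\liminf\lambda_k^\varepsilon\ge\lambda_k$, which proves the first claim.

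**Step 2: an approximately invariant space.** Write $\lambda=\lambda_k$, and let $\mathcal E$ be its eigenspace. We construct linear maps $J_j:\mathcal E\to C^\infty$ and $\Lambda_j:\mathcal E\to\mathcal E$, starting from the inclusion $J_0$ and $\Lambda_0=\lambda I$.

At order $j$, the formal identity $H\sum\varepsilon^iJ_i=(\sum\varepsilon^iJ_i)(\sum\varepsilon^i\Lambda_i)$ prescribes $(H_0-\lambda)J_j-J_0\Lambda_j$ in terms of earlier coefficients. This equation is solvable because $C^\infty=\mathcal E\oplus(H_0-\lambda)C^\infty$. Truncating gives polynomials $J,\Lambda$ in $\varepsilon$ with $HJ-J\Lambda=O(\varepsilon^{K+d})$.

Let $\Pi$ be the spectral projection of $H$ for the eigenvalues that converge to $\lambda$. By Step 1, it has rank $\dim\mathcal E$, and the remaining spectrum stays a fixed distance from $\lambda$. The map $X=(I-\Pi)J$ satisfies
$$(H-\lambda)X=X(\Lambda-\lambda I)+O(\varepsilon^{K+d}).$$
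Since $\Lambda-\lambda I=O(\varepsilon)$, we obtain $\|X\|=O(\varepsilon^{K+d})$. Thus $\Pi J$ is a bijection from $\mathcal E$ onto the range of $\Pi$, with uniformly bounded inverse.

**Step 3: conclusion.** By (14), $\|(H-\lambda')v\|_2=O(\delta/\varepsilon)$, where $\lambda'=(1-s^2)/(2\sigma\varepsilon)\to\lambda$. Hence $\|(I-\Pi)v\|_2=O(\delta/\varepsilon)$. By Step 2, there is a bounded $e\in\mathcal E$ with
$$\|v-Je\|_2=O(\varepsilon^{K+d}+\delta/\varepsilon).$$

Set $\widetilde u=s^{-1}GJe$ and $\widetilde v=s^{-1}G^*\widetilde u$. These lie in a fixed finite-dimensional space $\mathcal F$ and satisfy part 2. By (A1), $\|\mathcal W_\varepsilon\|_{L^2\to L^\infty}\le C\varepsilon^{-d}$. Together with (14) and (A2), this proves part 1 for $u$. Applying $\mathcal W_\varepsilon^*$ proves it for $v$.

Substitution in (14) gives part 3 in the uniform norm. All terms lie in a fixed finite-dimensional space of smooth functions, so the estimates hold in every $C^j$ norm.

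If $G=G^*$, subtracting the two relations gives $(s+G)(\widetilde u-\widetilde v)=O(\delta')$. On $\mathcal F$ we have $s+G=2I+O(\varepsilon)$, which proves part 4. ∎

## Appendix B. Proof of Theorem 1

Apply Lemma 7 to $(s_k,u_k,v_k)$ with $K=3$ and $\delta=0$. Put $f=(\widetilde u+\widetilde v)/2$ and $\Delta=\widetilde u-\widetilde v$, so that $\Delta=O(\varepsilon)$. Adding and subtracting the relations in part 3, and using Lemma 6, gives
$$(s_k-1)f=\varepsilon Lf+O(\varepsilon^2),\qquad (s_k+1+\varepsilon L)\Delta=2\varepsilon Zf+2\varepsilon^2Sf+O(\varepsilon^3).$$
The second relation implies $\Delta=\varepsilon Zf+O(\varepsilon^2)$. Substituting this back and using the first relation gives
$$\Delta=\varepsilon Zf+\varepsilon^2Rf+O(\varepsilon^3).$$
Since $f=\widetilde v+\frac\varepsilon2Z\widetilde v+O(\varepsilon^2)$, we conclude that
$$\begin{aligned}\widetilde u&=\widetilde v+\varepsilon Z\widetilde v+\tfrac12\varepsilon^2Z^2\widetilde v+\varepsilon^2R\widetilde v+O(\varepsilon^3)\\&=\widetilde v\circ\Gamma_\varepsilon+\varepsilon^2R\widetilde v+O(\varepsilon^3).\end{aligned}\tag{15}$$
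All the upper bounds follow, because $\Gamma_\varepsilon$ preserves $\mu$.

Now let $q\ge q_0$, and let $\widetilde V$ collect the functions $\widetilde v$ for $k=2,\dots,q+1$. Every sequence $\varepsilon\to0$ has a subsequence along which $\widetilde V$ converges in $C^\infty$ to a Laplacian eigenmap $\Xi$. It suffices to prove the lower bounds along such subsequences.

By (15), $\varepsilon^{-1}(U-V)\to Z\Xi$ uniformly. Since $\Xi$ is an embedding, this limit is nonzero when $Z\not\equiv0$.

For the mixing error, (15) gives
$$U(\Gamma_{-\varepsilon}x)=\widetilde V(x)+\varepsilon^2R\widetilde V(x)+O(\varepsilon^3).$$
We also have $V=\widetilde V+O(\varepsilon^3)$, and $\widetilde V$ converges in $C^2$ to an embedding. The distance from $U(\Gamma_{-\varepsilon}x)$ to the set $V(\mathcal M)$ is therefore $\varepsilon^2\|(R\Xi(x))^\perp\|+o(\varepsilon^2)$, uniformly in $x$. Here $\perp$ denotes the component normal to $\Xi(\mathcal M)$. Consequently,
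$$\liminf\varepsilon^{-2}\operatorname{Mix}(\varepsilon)\ge\|(R\Xi)^\perp\|_{L^2(\mu)}.$$

Suppose $\Theta_x\neq0$. By the choice of $q_0$, some function $\psi=a_0+\langle \mathbf a,\Xi\rangle$ has zero 2-jet at $x$ and $\nabla^3\psi(x)=\Theta_x$. The vector $\mathbf a$ is normal to $\Xi(\mathcal M)$ at $\Xi(x)$. By Lemma 6,
$$\langle \mathbf a,R\Xi(x)\rangle=R\psi(x)=-\tfrac1{12}|\Theta_x|^2\neq0.$$
The continuous function $(R\Xi)^\perp$ is thus not identically zero. ∎

## Appendix C. Proof of Theorem 2

**Regularity of $T_f$.** Identify $\mathcal N$ with $\mathcal M$ through $T$, and put $M_{ij}(x,y)=-\partial_{x_i}\partial_{y_j}D(x,y)$. On the diagonal, both $M$ and $\partial_x^2D$ equal $g$.

Equation (6) reads $d_xD(x,T_fx)=df(x)$. By the implicit function theorem, it defines a diffeomorphism $T_f$ close to the identity. For each $y$, the function $D(\cdot,y)-f$ attains its minimum in a small ball around $y$, on which its Hessian is positive definite. Its critical point $T_f^{-1}y$ is therefore its unique, nondegenerate global minimum. Hence $T_f$ is regular.

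**A criterion for zero drift.** Applying $-\partial_{x_i}\partial_{y_j}$ to (4) gives
$$M_{ij}(x,y)-M_{ji}(y,x)=\sum_k\Theta_{ijk}\zeta_k+O(|\zeta|^2).\tag{16}$$
Use the same metric on both factors to define $\mathcal J$. Taking logarithms of determinants in (16) yields, on the diagonal,
$$\theta=d_y\mathcal J-d_x\mathcal J=d[\mathcal J(x,x)]-2\,d_x\mathcal J.$$
Changing the metrics changes $d_x\mathcal J$ by an exact form. The computation applies to any regular distortion $T'$, so
$$T'\text{ has zero drift}\iff x\mapsto(d_x\mathcal J)(x,T'x)\text{ is exact}.\tag{17}$$

**Part 1.** For every regular $T'$, the form $(d_xc)(x,T'x)$ is the differential of the corresponding potential $a$. Thus (7) and (17) imply zero drift.

For the converse, parametrize a neighborhood of the graph by $(x,\pi)$, where $\pi=d_xc(x,y)-da(x)$ is a small covector. Write $(d_x\mathcal J)(x,y)=F(x,\pi)$. By (17), the form $F(x,df(x))$ is exact for all small $f$. In particular,
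$$\partial_{x_i}F_j+\sum_k\partial_{\pi_k}F_j\;\partial_k\partial_if$$
is symmetric in $i,j$.

At a given point, the small gradient and Hessian of $f$ can be prescribed independently. Hence $(\partial_\pi F)A$ is symmetric for every symmetric matrix $A$. Taking $A=I$ shows that $\partial_\pi F$ is symmetric. It then commutes with all symmetric matrices, so $\partial_\pi F=\kappa(x,\pi)I$.

Since $d\ge2$, for each $k$ we can choose $j\neq k$ and obtain $\partial_{\pi_k}\kappa=\partial_{\pi_j}\partial_{\pi_k}F_j=0$. Thus
$$F(x,\pi)=F(x,0)+\kappa(x)\pi .$$
The form $F(x,0)$ is exact. It follows that $d\kappa\wedge df=0$ for all small $f$, so $\kappa$ is constant. Therefore $d_x(\mathcal J-\kappa c-a_1(x))=0$ for a smooth function $a_1$. On a neighborhood of the graph whose slices at fixed $y$ are connected, this is (7).

**Part 2.** If $\Theta\not\equiv0$, take $f=0$. Otherwise, take a small $f$ with zero 2-jet and nonzero third derivative at some point $x_0$. In coordinates, $T_fy=y-g^{-1}df(y)+O(|df(y)|^2)$. The mixed Hessian associated with $T_f$ is therefore
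$$M(x,T_fy)\,\partial T_f(y)=M(x,y)-\partial^2f(y)+O(|x-x_0|^2+|y-x_0|^2).$$
By (16), its cubic tensor at $x_0$ is $-\partial^3f(x_0)\neq0$.

**Part 3.** Let $A$ be the linear part of $T$. Up to terms depending on one variable, $c(x,Ty)$ equals $\|A^{1/2}x-A^{1/2}y\|^2$. We may therefore replace $\mathcal M$ by $A^{1/2}\mathcal M$ and assume that $T$ is the identity.

Let the columns of $\mathcal T_x$ be a Euclidean orthonormal basis of the tangent space at $x$. Up to a constant, $\mathcal J=\log|\det(\mathcal T_x^T\mathcal T_y)|$. This function is symmetric, nonpositive, and zero on the diagonal. If (7) held, symmetrizing it would give, near the diagonal,
$$|\det(\mathcal T_x^T\mathcal T_y)|=e^{\kappa\|x-y\|^2},\qquad\kappa\le0.$$
By the Cauchy–Binet formula, the left side is locally a kernel of finite rank. For $\kappa<0$, the right side is strictly positive definite and so has infinite rank. Hence $\kappa=0$.

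The tangent spaces are then locally constant, and by connectedness they are all equal. A linear function with nonzero gradient in this common space has no critical point on $\mathcal M$, contradicting compactness. ∎

## Appendix D. Proof of Theorem 3

By Lemma 6 and the closure properties in Section A.2, every family $\mathcal W_\varepsilon^{[\ell]}$ is admissible. We claim that its coefficients $G_j$ are symmetric for $j<\ell$. For $\ell=1$, this holds because $G_0=I$.

Suppose the claim holds for $\ell$. The expansion of $\mathcal W_\varepsilon^{[\ell]}$ then has the form
$$P(\varepsilon)+\varepsilon^\ell A+O(\varepsilon^{\ell+1}),$$
where $P(\varepsilon)=I+O(\varepsilon)$ has symmetric coefficients and $A^*=-A$. With $a=2^{1/\ell}$, the expansion of $\mathcal W_\varepsilon^{[\ell+1]}$ is
$$P(\varepsilon)P(a\varepsilon)P(\varepsilon)+(2-a^\ell)\,\varepsilon^\ell A+O(\varepsilon^{\ell+1}).$$
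The first term is symmetric and the second is zero, which proves the claim.

Lemma 7 with $K=\ell$ and $\delta=0$ now gives $\|u_k-v_k\|_\infty=O(\varepsilon^\ell)$. The eigenfunctions $e$ supplied by that lemma for $k=2,\dots,q+1$ are orthonormal up to $O(\varepsilon)$. Orthonormalizing them within each eigenspace gives the required Laplacian eigenmap. ∎

## Appendix E. Proof of Theorem 4

Set $\delta=\varepsilon^{-3d}\varrho$, so that $\delta\le\varepsilon^{d+2}$. Let $\mu_1$ and $\mu_2$ be the empirical measures of the $\bar x_i$ and the $\bar y_j$. The latent points are almost surely distinct.

**Step 1: a high-probability event.** By (8),
$$\langle x_i-\nu_1,y_j-\nu_2\rangle=\langle\bar x_i,T\bar y_j\rangle+\zeta_{ij},$$
where $\zeta_{ij}$ is the sum of $\langle\eta_i^{(1)},\eta_j^{(2)}\rangle$ and two inner products of a noise vector with an independent bounded vector. As in [1], we use the following standard sub-Gaussian bounds [22]. Each fails with probability at most $2e^{-t^2}$:
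$$|\langle\eta,h\rangle|\le CEt\|h\|\ \text{ for fixed }h,\qquad\|\eta\|\le CE(\sqrt p+t).$$
Take $t=C\sqrt{\log n}$, and condition on one noise vector to bound the product term. Assumption 2 and a union bound give $\max_{i,j}|\zeta_{ij}|\le C\varrho$.

Consider the finite collection consisting of the constant kernel $1$, the kernels of all consecutive subproducts of $\mathcal W_\varepsilon^{[\ell]}$, and their transposes. For any two members $w,w'$ and for $i=1,2$,
$$\sup_{x,y}\Big|\int w(x,z)\,w'(z,y)\,d(\mu_i-\mu)(z)\Big|\le C\varepsilon^{-d}\varrho .\tag{18}$$
To prove this, apply Hoeffding's inequality on a net of mesh $\varepsilon/m$ and use the Lipschitz bound in (A1). The net has polynomial size in $m$, since the hypotheses imply $\varepsilon\ge1/m$.

Hoeffding's inequality also shows that every ball in the cover of Section A.1 has empirical masses at least $C^{-1}\varepsilon^{d/2}$. With suitable constants, all these events hold together with probability at least $1-n^{-\tau}$. The rest of the proof is deterministic.

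**Step 2: entries of the echo plan.** The observed Gaussian kernel matrix is a diagonal scaling of
$$B_{ij}=w_\varepsilon(\bar x_i,\bar y_j)\,e^{2\zeta_{ij}/\varepsilon}.$$
The empirical marginals of $B$ are $1+O(\varepsilon^{-d}\varrho)$. Lemma 5 and (A1) therefore give
$$\sqrt{mn}\,(W_\varepsilon)_{ij}=w_\varepsilon(\bar x_i,\bar y_j)\big(1+O(\varepsilon^{-2d}\varrho)\big)=w_\varepsilon(\bar x_i,\bar y_j)+O(\delta).$$
The same holds at each regularization used in (2).

With this normalization, matrix multiplication is composition of kernels with respect to $\mu_1$ or $\mu_2$. The empirical kernels have unit marginals, and the population kernels have empirical marginals at most two. Entrywise errors thus remain $O(\delta)$ under each composition. Using (18) once for each factor, we obtain
$$\sqrt{mn}\,(W_\varepsilon^{[\ell]})_{ij}=w(\bar x_i,\bar y_j)+O(\delta),\tag{19}$$
where $w$ now denotes the kernel of $\mathcal W=\mathcal W_\varepsilon^{[\ell]}$.

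**Step 3: singular vectors.** Call a function a *mixture* if it is an integral of sections $w(\cdot,z)$, or of sections $w(z,\cdot)$, against a signed measure of total variation at most two. By (18), the inner product of two mixtures changes by $O(\delta)$ when $\mu$ is replaced by $\mu_1$ or $\mu_2$.

For $k\le q+1$, we have $s_k\ge1/2$, so the singular functions of $\mathcal W$ are mixtures. Their restrictions to the samples are therefore orthonormal up to $O(\delta)$. By (19), they also satisfy the empirical singular-vector equations up to $O(\delta)$. The min–max principle shows that the singular values $\hat s_k$ of $W_\varepsilon^{[\ell]}$ satisfy $\hat s_k\ge s_k-C\delta\ge1/2$.

Conversely, define the mixtures
$$\hat u_k(x)=\frac{1}{\hat s_k\sqrt n}\sum_jw(x,\bar y_j)\,\mathbf v_k[j],\qquad \hat v_k(y)=\frac{1}{\hat s_k\sqrt m}\sum_iw(\bar x_i,y)\,\mathbf u_k[i].$$
By (19),
$$\hat u_k(\bar x_i)=\sqrt m\,\mathbf u_k[i]+O(\delta),\qquad \hat v_k(\bar y_j)=\sqrt n\,\mathbf v_k[j]+O(\delta).\tag{20}$$
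Each of these two families is thus orthonormal in $L^2(\mu)$ up to $O(\delta)$. Since sections of $w$ are themselves mixtures, we also have, uniformly on $\mathcal M$,
$$\mathcal W\hat v_k=\hat s_k\hat u_k+O(\delta),\qquad\mathcal W^*\hat u_k=\hat s_k\hat v_k+O(\delta).$$
A second application of min–max gives $s_k\ge\hat s_k-C\delta$. Hence $(\hat s_k,\hat u_k,\hat v_k)$ satisfies (14) with error $C\delta$.

**Step 4: alignment.** Apply Lemma 7 with $K=\ell$, using the symmetry established in Appendix D. Both $\hat u_k$ and $\hat v_k$ are uniformly within
$$C(\varepsilon^\ell+\varepsilon^{-d-1}\delta)=C(\varepsilon^\ell+\varepsilon^{-4d-1}\varrho)$$
of one smooth function $\widetilde v_k$. Set $\Phi=(\widetilde v_2,\dots,\widetilde v_{q+1})$. Then (20) proves (9).

This error is $O(\varepsilon)$. Orthonormalizing as in Appendix D therefore shows that $\Phi$ is within $O(\varepsilon)$ of a Laplacian eigenmap in $C^1$.

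For $q\ge q_0$, the Laplacian eigenmaps form a compact family of smooth embeddings. Hence $\Phi$ is bi-Lipschitz with uniform constants when $\varepsilon_0$ is small. Substituting $\varepsilon=\varrho^{1/(\ell+4d+1)}$ in (9) proves (10). ∎
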